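# One Informed Agent Suffices in Decentralized Contextual Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contextual matching markets of Parikh, Basu, Ghosh and Sankararaman, a latent environment fixes all preference rankings in each round, and the agents share a one-bit flag. Existing algorithms wait until every agent can recognize the environment. This costs $\delta^{-2}\log T$, where $\delta$ is the rank gap of the worst-placed agent. We show that it is enough for each wrong environment to be ruled out by some agent. With the same single flag, the cost falls to $\Delta_{\rm col}^{-2}\log T+\log(1/\delta)$, where $\Delta_{\rm col}$ is the gap of the best-placed agent. Both terms are necessary, the first even with a central coordinator. We also prove that the flag cannot be eliminated: without it, no algorithm has regret polynomial in the market size, the inverse gaps and $\log T$.

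## 1 Introduction

In a bandit matching market, agents learn their preferences while competing for arms, and they aim to reach the agent-optimal stable matching. Parikh et al. (2024) let the preferences change from round to round. Rewards are linear in observed features, and the rankings in each round are those of one of $E$ latent environments. Their algorithms first discover the rankings and then identify the active environment in each round. Whenever one agent is unsure, it lowers a shared flag and the whole market explores.

Their model assumes that each agent ranks the arms differently in different environments. This has a consequence that their algorithms do not use: one agent's ranking determines everybody else's. We therefore ask how many agents really need to recognize the environment from their reward estimates.

*Motivating example:* A product launch may double the pay of a specialist on a crowdsourcing platform, while reordering two of a generalist's tasks by a cent. The generalist needs a great many noisy rewards to detect the launch, and the specialist needs very few. One bit per round is too little for the specialist to name the environment. It is enough to tell the generalist, occasionally and after the fact, what the environment was.

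### 1.1 Our Contribution

*Algorithm:* Audited Gale–Shapley (A-GS) lets every agent guess the environment and uses the flag to audit randomly chosen past rounds. An audit gives every agent a noiseless label. An agent whose guess was wrong uses that label to discard a constant fraction of its candidate parameters.

*Theoretical Guarantees:* The statistical cost of identifying the environment becomes a function of the maximum of the agents' gaps instead of their minimum. The dependence on the minimum improves exponentially (Theorem 1). The table shows the cost of identification when the market size is fixed.

| Communication | Cost of identifying the environment |
|---|---|
| None | Not polynomial in $1/\delta$ and $\log T$ (Theorem 4) |
| One flag, Parikh et al. | $O(\delta^{-2}\log T)$ |
| One flag, A-GS | $O(\Delta_{\rm col}^{-2}\log T+\log(1/\delta))$, both terms necessary (Theorems 1–3) |
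| Central coordinator | $\Omega(\Delta_{\rm col}^{-2}\log T)$ (Theorem 2) |

*Necessity of the Board:* A footnote of Parikh et al. states that the shared board can be removed without changing the order of the regret. Theorem 4 shows that, with unknown gaps, this fails for both of their main bounds.

### 1.2 Related Work

*Markets and Bandits:* Liu et al. (2020) formalized stable regret. Sankararaman et al. (2021) showed that one agent's small gap can cost another agent $\Delta^{-2}\log T$, and Theorem 2 adapts their argument. In stationary markets, collisions can replace explicit communication (Basu et al., 2021; Zhang et al., 2022). Our first phase follows the explore-then-Gale–Shapley approach of Kong and Li (2023) and Parikh et al.

*Contextual Markets:* Lin et al. (2026) obtain $O(\Delta^{-2}\log^2T)$ regret for stochastic contexts without a spectral assumption. They also give a decentralized extension with an unknown number of environments. Their gap is again based on the minimum over agents.

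*Learning from Labels:* Treating the agents as views of a common label resembles co-training (Blum and Mitchell, 1998). Mistake bounds of order $d\log(1/\text{margin})$ by cutting planes are classical (Maass and Turán, 1994; see also Guruganesh et al., 2021). Random audits resemble label-efficient prediction (Cesa-Bianchi et al., 2005). Handling delay by interleaving copies is due to Weinberger and Ordentlich (2002). Theorem 4(b) uses the one-sided feedback of apple tasting (Helmbold et al., 2000).

### 1.3 Preliminaries and Notation

We write $[n]=\{1,\dots,n\}$ and $\|x\|_A^2=x^\top Ax$. The standard basis of $\mathbb R^d$ is $v_1,\dots,v_d$. The lower bounds use three standard facts (Lattimore and Szepesvári, 2020, Chapters 14–15):

- Shifting the mean of a unit-variance Gaussian observation by $a$ adds $a^2/2$ to the KL divergence between the laws of the histories.
- The total variation distance is at most $\sqrt{{\rm KL}/2}$.
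- For any event $F$, $\mathbb P(F)+\mathbb P'(F^c)\ge\frac12\exp(-{\rm KL}(\mathbb P,\mathbb P'))$.

## 2 Problem Setup

### 2.1 Contextual Matching Market

There are $N$ agents and $K\ge\max(N,d)$ arms. Agent $i$ has an unknown parameter $\theta_i\in\mathbb R^d$ with $\|\theta_i\|\le S$. Round $t\in[T]$ proceeds as follows.

1. Agent $i$ privately sees features $x_{ij}(t)$ of norm at most $L$. Its means $\mu_{ij}(t)=\langle x_{ij}(t),\theta_i\rangle$, $j\in[K]$, are distinct.
2. Each agent writes one bit on the board, and all read the AND of these bits, called the *flag*.
3. Each agent proposes to an arm, and each arm accepts its favorite proposer.
4. An accepted agent receives its mean plus independent 1-subgaussian noise. A rejected agent is told so and receives zero.

This is the communication used by the algorithms of Parikh et al. Agents know their indices and $N,E,L,S,T$. Unlike Parikh et al., we take the horizon and the norm bounds as known. No gap is known.

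### 2.2 Environment and Regret

Round $t$ has a hidden environment $e(t)\in[E]$, where $E\ge2$. The environment determines the arms' preferences and the ordered list $\rho_i^{e(t)}$ of each agent's top $N$ arms. The features and environments are arbitrary but fixed in advance. We keep both assumptions of Parikh et al.

**Assumption 1.** For every $i$, the lists $\rho_i^1,\dots,\rho_i^E$ are distinct.

**Assumption 2.** Split the arms into groups $\{1,\dots,d\},\{d+1,\dots,2d\},\dots$, with fewer than $d$ arms left over. There is $\kappa>0$ such that, for every agent $i$, group $G$ and times $(t_j)_{j\in G}$,
$$\lambda_{\min}\Big(\sum_{j\in G}x_{ij}(t_j)x_{ij}(t_j)^\top\Big)\ge\kappa .$$

Groups of non-consecutive arms would only add $K$ to the exploration time $\tau$ below.

Let $m^*(e)$ be the agent-optimal stable matching of environment $e$. The regret $R_i$ is the expected total reward that agent $i$ loses relative to $m^*(e(t))$. A round is *bad* if its matching differs from $m^*(e(t))$, and $U_T$ is the number of bad rounds. Thus $R_i\le2LS\,\mathbb E[U_T]$.

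*Rank Gaps:* Write $j\succ_{i,e}j'$ if $j$ appears in $\rho_i^e$ and $j'$ appears later or not at all. Agent $i$'s evidence against $e$ in round $t$ is
$$g_i(t,e)=\max_{j\succ_{i,e}j'}\big(\mu_{ij'}(t)-\mu_{ij}(t)\big).$$
By Assumption 1, this is positive exactly when $e\ne e(t)$. Define
$$\delta=\min_{t}\min_{e\ne e(t)}\ \min_i g_i(t,e),\qquad \Delta_{\rm col}=\min_{t}\min_{e\ne e(t)}\ \max_i g_i(t,e).$$
The gap $\delta$ is at least the gap $\Delta_{\rm minrank}$ of Parikh et al., since the maximum defining $g_i$ includes all their inverted pairs. In the *collective gap* $\Delta_{\rm col}\ge\delta$, the informed agent may change with both $t$ and $e$.

*Reward Gap Period:* A round is $\Delta$-*clear* if, for every agent, the top $\min(N+1,K)$ means are at least $\Delta$ apart. Let $\Delta_{\min}$ be the largest $\Delta$ for which all rounds are $\Delta$-clear. Consider the time intervals in which some environment has no $\Delta$-clear round. Let $P(\Delta)$ be the largest number of rounds in such an interval that are not $\Delta$-clear.

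This plays the role of $\sum_eP_e(\Delta)$ in Parikh et al. It can be larger, because it asks the agents to see large gaps in the same round and counts the time spent waiting for a missing environment. Both quantities vanish at $\Delta_{\min}$. Both are $O(EC)$ if the environments take turns and every $C$-th occurrence of each is clear.

## 3 Audited Gale–Shapley Algorithm

In the $n$-th exploration round, agent $i$ proposes to arm $((i+n)\bmod K)+1$. From its accepted exploration samples $(x,r)$ it forms $A_i=I+\sum xx^\top$ and $\hat\theta_i=A_i^{-1}\sum rx$. Its confidence bounds are
$${\rm UCB},{\rm LCB}=\langle x,\hat\theta_i\rangle\pm\beta\|x\|_{A_i^{-1}},\qquad \beta=S+\sqrt{2\ln(NT)+d\ln(1+TL^2/d)} .$$

An agent *resolves* a round if some list of $N$ arms has each entry's LCB above the UCB of every later or unlisted arm. It *excludes* $e$ in a round if ${\rm LCB}_{j'}>{\rm UCB}_j$ for some $j\succ_{i,e}j'$. To guess the environment, it uses the score vectors
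$$\phi_i(t,e)=\sum_{k=1}^N(N+1-k)\,x_{i,\rho_i^e(k)}(t).$$
Let $\ell$ be the power of two in $[4E,8E)$.

**Algorithm A-GS (at agent $i$)**

*Phase 1: rank discovery.* Start with an empty table, and repeat until it holds $E$ lists.

1. Write 1 if and only if the current round is resolved.
2. If the flag is 0, explore.
3. If the flag is 1, look up the resolved list. If it is new, append it with a pointer to its first entry. Propose to the arm at the pointer, and advance the pointer if rejected.

*Phase 2: rank matching.* Divide the remaining time into blocks of $\ell$ rounds. Keep two copies of the state, one for odd blocks and one for even blocks. Each copy consists of the pointers from Phase 1 and a convex set $\Theta_i$, initially the ball of radius $2S$ about the origin. Every block is a play block unless step 7 says otherwise.

4. In each round $t$ of a play block, guess an environment $\hat e_i(t)$ that maximizes $\langle\phi_i(t,e),c_i\rangle$, where $c_i$ is the centroid of $\Theta_i$. Propose to the arm at the pointer for $\hat e_i(t)$. Do not change the state.

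The flags of block $k+1$ carry the *audit* of play block $k$. The audit updates only the copy used in block $k$.

5. Agent 1 draws a uniformly random round $s$ of block $k$ and broadcasts it with $\log_2\ell$ flags, while the others write 1.
6. For each $e$, write 0 if and only if $e$ is excluded in round $s$, using the samples collected by the end of block $k$. An environment *survives* if its flag is 1.
7. Unless exactly one environment survives, call the audit *ambiguous*, make block $k+2$ an exploration block, and end the audit.
8. Let $e$ be the survivor. Write 1 if and only if $\hat e_i(s)=e$.
   - If $\hat e_i(s)\ne e$, *cut* $\Theta_i$ by the half-space $\{\theta:\langle\phi_i(s,e)-\phi_i(s,\hat e_i(s)),\theta\rangle\ge0\}$.
   - If the flag is 1 and agent $i$ was rejected in round $s$, advance the pointer for $e$.

An audit uses at most $\log_2\ell+E+1\le\ell$ flags. It therefore ends before its copy is used again.

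### 3.1 Regret Analysis

Let $\tau(\Delta)=3d\lceil16\beta^2L^2/(\kappa\Delta^2)\rceil$. This is of order $d^2L^2\log T/(\kappa\Delta^2)$, as in Parikh et al.

**Theorem 1.** *Under Assumptions 1 and 2, A-GS satisfies*
$$\mathbb E[U_T]\le\min_{\Delta>0}\big(\tau(\Delta)+P(\Delta)\big)+2\tau(\Delta_{\rm col})+48\,ENd\ln\frac{4N^2LS}{\delta}+70E^2N^2 .$$

The proof is in Appendix A.

**Remark on Regret Scaling:** The first term pays for rank discovery, which we do not improve. The next two replace the rank-matching term of Parikh et al., which has order $\tau(\Delta_{\rm minrank})$. The last term is $E$ times their Gale–Shapley term.

If clear rounds recur and $\Delta_{\rm col}$ is constant, the regret is $O(\log T)$ whenever $\delta\ge T^{-O(1)}$. The earlier bound is already vacuous at $\delta=T^{-1/2}$.

**Large Markets:** Suppose that for each $t$ and $e\ne e(t)$, the gaps $g_i(t,e)$ are independent across agents, with $\mathbb P(g_i(t,e)\le x)\le x$. By a union bound, with probability at least $1-2/T$,
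$$\delta\ge(NET^2)^{-1},\qquad\Delta_{\rm col}\ge(ET^2)^{-1/N}.$$
Once $N\ge\log_2(ET^2)$, we have $\Delta_{\rm col}\ge1/2$. Adding agents thus improves the gap that matters, although it worsens $\delta$.

## 4 Lower Bounds

All our lower bounds allow shared randomness and signaling through collisions. Call an instance *standard* if it has unit Gaussian noise and satisfies Assumptions 1 and 2 with $S=2$, $L=7$, $\kappa=1/20$ and $P(1/2)\le1$. For fixed $N$ and $E$, Theorem 1 bounds the regret on such instances by
$$O\big(d^2\Delta_{\rm col}^{-2}\log T+d\log(1/\delta)\big).$$

**Theorem 2.** *Let $T\ge6$ and $0<\Delta\le1/2$. There are two standard instances with $N=d=E=2$ and $\Delta_{\rm col}=\Delta$ such that the following holds. Any algorithm, even a centralized one, whose regrets are all at most $\sqrt T$ on both instances satisfies, on the first,*
$$\max_iR_i\ge\frac{\ln(\Delta\sqrt T/48)}{16\Delta^2}.$$

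**Theorem 3.** *Let $d\ge4$, $0<\delta_0\le(10d)^{-4}$ and $T\ge d\ln(1/\delta_0)$. For every algorithm using one flag per round, there is a standard instance with $N=E=3$, $\Delta_{\rm col}\ge1$ and $\delta\ge\delta_0$ on which*
$$\max_iR_i\ge\frac{d-1}{12}\Big\lfloor\log_{16}\frac1{2\sqrt{\delta_0}}\Big\rfloor .$$

So the first term is optimal in $T$ and $\Delta_{\rm col}$, and the second is optimal in $d$ and $\delta$. The proofs are in Appendices B and C.

The second term is due entirely to limited bandwidth. With $E$ flags per round, the agents can run step 6 on the current round. They take a Gale–Shapley step if one environment survives and explore otherwise. By Lemmas 5 and 6, the regret then does not depend on $\delta$.

## 5 Necessity of the Information Board

An algorithm is *board-free* if it never uses the flag.

**Theorem 4.** *Let $R\ge1$. In each part, consider a board-free algorithm whose regrets are all at most $R$ on every instance of the stated class with $\Delta_{\min}\ge1$.*

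*(a) Take the class of standard instances with $N=K=3$ and $d=E=2$. On some instance of this class with $\Delta_{\rm col}\ge1$ and $\delta\ge1/(8\sqrt R)$,*
$$\max_iR_i\ge\tfrac19\lfloor T/(63R)\rfloor .$$

*(b) Let $T$ be large and $R\le T^{1/3}$. There is a class with $E=S=2$, $N,K,d=\Theta(\log T)$ and $L,1/\kappa=O(\log^3T)$ such that, on some instance of the class with $\Delta_{\min}\ge1/(40\sqrt{NR})$,*
$$\max_iR_i=\Omega\big(\sqrt T/(N^2R)\big).$$

Take $R=O(\log T)$ in part (a). The board-free regret is then $\Omega(T/\log T)$ on an instance where the bound of Parikh et al. is $O(\log^2T)$ and ours is $O(\log T)$. Part (a) also shows that a board-free guarantee of the form $f(T)/\delta^2$ requires $f(T)=\Omega(T^{1/3})$.

Part (b) covers the more conservative gap $\Delta_{\min}$. Taking $R$ polylogarithmic shows that no board-free guarantee is polynomial in $N,K,d,L,1/\kappa,1/\Delta_{\min}$ and $\log T$.

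The reason is that a low-priority agent cannot ask for help, and the agents above it cannot afford to keep offering help. The proof is in Appendix D.

## 6 Conclusion and Future Work

With one flag per round, the statistical cost of recognizing a latent environment is set by the best-informed agent. The remaining agents add a cost that is logarithmic in their inverse gaps. We have not determined the optimal dependence on $N$ and $E$, nor the best board-free rate. It would also be interesting to make rank discovery collective.

## Appendix A: Proof of Theorem 1

**Proof Sketch:** An audit of a bad round triggers exploration, cuts some $\Theta_i$, or advances a pointer. We bound the number of times each can happen. Since each round of a play block is audited with probability $1/\ell$, this bounds the expected number of bad rounds.

### A.1 Good Event Construction

Abbasi-Yadkori et al. (2011, Theorem 2) show that, for adaptively chosen features and with probability at least $1-\alpha$,
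$$\|\hat\theta_i-\theta_i\|_{A_i}\le S+\sqrt{2\ln(1/\alpha)+\ln\det A_i}$$
at all times. Here $\det A_i\le(1+TL^2/d)^d$. Take $\alpha=1/(NT)$ and let $\mathcal G$ be the event that this holds for all agents. Then $\mathbb P(\mathcal G^c)\le1/T$. Outside $\mathcal G$, an agent whose instructions are undefined acts arbitrarily.

On $\mathcal G$, every confidence interval contains its mean. Hence resolved lists are correct, and the true environment is never excluded. By Assumption 1, a list is new to an agent's table exactly when the environment is new among the Phase 1 rounds with flag 1. By induction, all agents therefore number the environments alike and follow the same schedule. In particular, exploration is collision-free.

### A.2 Intermediate Lemmas

**Lemma 5.** *On $\mathcal G$, after $n\ge\tau(\Delta)$ exploration rounds, $\mu_{ij'}(t)-\mu_{ij}(t)\ge\Delta$ implies ${\rm LCB}_{j'}>{\rm UCB}_j$ for agent $i$ in round $t$.*

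*Proof.* In cyclic order, the first arms of successive groups are less than $2d$ apart. So any $3d$ consecutive exploration pulls contain a whole group, and $\lambda_{\min}(A_i)\ge1+\kappa\lfloor n/3d\rfloor>16\beta^2L^2/\Delta^2$. Each half-width is then below $\Delta/4$. Each confidence bound is therefore less than $\Delta/2$ from its mean. ∎

A *valid step* for $e$ is a round of environment $e$ in which every agent proposes to the arm at its pointer for $e$, after which the rejected agents advance. The next lemma is the usual analysis of Gale and Shapley (1962).

**Lemma 6.** *If the pointers for $e$ move only through valid steps, they advance at most $N(N-1)$ times in total. A valid step without a rejection produces $m^*(e)$.*

*Proof.* Every arm that agent $i$ prefers to $m_i^*(e)$ is matched to another agent, so $m_i^*(e)$ lies in $\rho_i^e$. Consider the first step in which some agent $i$ is rejected by $m_i^*(e)$, say in favor of $i'$. Agent $i'$ has not passed its own stable arm, so it prefers $m_i^*(e)$ to that arm. This pair blocks $m^*(e)$, a contradiction. Hence no pointer passes its stable arm, which gives the first claim.

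Accepted agents keep their pointers, so an arm's best proposer only improves. A step without a rejection therefore has no blocking pair. Its matching is stable and is at least as good as $m^*(e)$ for every agent, so it equals $m^*(e)$. ∎

**Lemma 7.** *On $\mathcal G$, each copy of $\Theta_i$ is cut at most $h=3d\ln(4N^2LS/\delta)$ times.*

*Proof.* Let $I_k(e)$ be the set of the first $k$ arms of $\rho_i^e$. Then
$$\langle\phi_i(s,e),\theta_i\rangle=\sum_{k=1}^N\sum_{j\in I_k(e)}\mu_{ij}(s).$$
For each $k$, the set $I_k(e(s))$ maximizes the inner sum over all sets of $k$ arms.

Let $e\ne e(s)$, let $j\succ_{i,e}j'$ attain $g_i(s,e)$, and let $k$ be the position of $j$. Replacing $j$ by $j'$ in $I_k(e)$ raises its sum by $g_i(s,e)$. Consequently,
$$\langle\phi_i(s,e(s))-\phi_i(s,e),\theta_i\rangle\ge g_i(s,e)\ge\delta. \tag{1}$$

On $\mathcal G$, a unique survivor is $e(s)$. A cut therefore has normal $z=\phi_i(s,e(s))-\phi_i(s,\hat e_i(s))$, with $\|z\|\le N(N+1)L$. By (1), the cut retains the ball of radius $r=\delta/(N(N+1)L)$ about $\theta_i$. Since $\delta\le2LS$, we have $r\le S$, so this ball lies in the initial set.

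The choice of $\hat e_i(s)$ gives $\langle z,c_i\rangle\le0$, and the copy has not changed since round $s$. The retained set thus lies in a half-space whose boundary passes through the centroid. Such a half-space contains at most $2/3$ of the volume of a convex body (Grünbaum, 1960). The number of cuts is at most $d\ln(2S/r)/\ln(3/2)\le h$. ∎

**Lemma 8.** *On $\mathcal G$, for every $\Delta>0$, Phase 1 has at most $\tau(\Delta)+P(\Delta)+EN^2$ bad rounds.*

*Proof.* Rounds with flag 1 are valid steps, and by Lemma 6 at most $EN^2$ of them are bad.

Consider the interval of Phase 1 that follows the $\tau(\Delta)$-th exploration round, omitting the round that completes the table. By Lemma 5, every $\Delta$-clear round in this interval has flag 1 and has its environment entered in the table. The table remains incomplete, so some environment has no $\Delta$-clear round in the interval. The interval therefore contains at most $P(\Delta)$ exploration rounds. ∎

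**Lemma 9.** *Put $\tau_c=\tau(\Delta_{\rm col})$. On $\mathcal G$, Phase 2 has at most $\tau_c+2\ell$ exploration rounds. The number of completed audits that select a bad round is at most*
$$Q=\tau_c/\ell+2+2Nh+2EN^2.$$

*Proof.* After $\tau_c$ exploration rounds, Lemma 5 shows that every wrong environment is excluded by some agent, so no audit is ambiguous. When the $q$-th ambiguous audit begins, the exploration blocks triggered by the first $q-2$ are complete. Hence $(q-2)\ell<\tau_c$. This bounds the number of ambiguous audits by $\tau_c/\ell+2$ and proves the first claim.

Now consider an unambiguous audit of a bad round $s$. If some agent guessed wrongly, it makes a cut. By Lemma 7, this happens at most $2Nh$ times over both copies.

Otherwise all agents guessed $e(s)$ and used the current pointers of this copy. Round $s$, together with the update in step 8, is then a valid step, and Phase 2 moves pointers in no other way. Since $s$ is bad, Lemma 6 implies that a pointer advances. This happens at most $2EN^2$ times. ∎

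### A.3 Regret

Define blocks by agent 1's schedule, so that they are defined even outside $\mathcal G$. Suppose block $k$ is a play block and block $k+1$ ends by time $T$. Let $b_k$ be the number of bad rounds in block $k$, and let $X_k$ indicate that its audited round is bad. For all other $k$, put $b_k=X_k=0$.

The audited round is drawn uniformly after block $k$ ends, so $\mathbb E[b_k]=\ell\,\mathbb E[X_k]$. We have $\sum_kX_k\le Q$ on $\mathcal G$ and $\sum_kX_k\le T/\ell$ always. Hence
$$\mathbb E\sum_kb_k\le\ell Q+1.$$

The last two blocks contribute at most $2\ell$ further bad rounds, and $\mathcal G^c$ contributes at most 1 in expectation. Adding the bounds of Lemmas 8 and 9 gives
$$\mathbb E[U_T]\le\tau(\Delta)+P(\Delta)+EN^2+2\tau_c+\ell\,(2Nh+2EN^2+6)+2 .$$
The theorem follows from $\ell<8E$. ∎

## Appendix B: Proof of Theorem 2

There are three arms, and each prefers agent $V$ to agent $W$. Both agents have parameter $(1,u)$, with $u=-\Delta$ in the first instance and $u=\Delta$ in the second. The rounds cycle through three types, with the following features for arms 1, 2, 3.

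| Round | Agent $V$ | Agent $W$ |
|---|---|---|
| Clear, environment 1 | $(1,1),(2,0),(4,0)$ | $(2,1),(3,0),(1,0)$ |
| Clear, environment 2 | $(1,1),(4,0),(2,0)$ | $(1,1),(3,0),(2,0)$ |
| Faint | $(1,1),(3,1),(3,0)$ | $(2,-1),(3,0),(2,0)$ |

Faint rounds belong to environment 1 if $u<0$ and to environment 2 if $u>0$. The stable arms of $(V,W)$ are $(3,2)$ in environment 1 and $(2,3)$ in environment 2.

Two vectors $x,y\in\mathbb R^2$ satisfy $\lambda_{\min}(xx^\top+yy^\top)\ge\det(x,y)^2/(\|x\|^2+\|y\|^2)$. Applying this to the group $\{1,2\}$ verifies Assumption 2. Both instances are standard and have $\Delta_{\rm col}=\Delta$.

Call a round *informative* if some agent is matched to an arm whose feature has a nonzero second coordinate. In the first instance, the sum of the two regrets is nonnegative in every round, and at least $1/2$ in informative rounds. To see this, consider the two environments.

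- In environment 1, both agents' stable arms are their favorites. A match to arm 1 costs at least $1/2$. If $V$ takes arm 2, then $W$ loses at least $1/2$.
- In environment 2, $W$ can gain at most 1, and only if $V$ loses at least 2. A match to arm 1 costs $V$ at least 3, or $W$ at least 1.

An informative round contributes at most $4\Delta^2$ to the divergence between the instances. Hence ${\rm KL}\le8\Delta^2(R_V+R_W)$, with the regrets taken in the first instance.

Let $n=\lfloor T/3\rfloor\ge T/4$, and let $F$ be the event that $V$ gets arm 2 in at least $n/2$ faint rounds. The first instance gives $\frac n4\mathbb P(F)\le2\sqrt T$. In the second, $V$'s stable arm is always its favorite, so $\frac{n\Delta}2\mathbb P'(F^c)\le\sqrt T$. Therefore
$$\tfrac12\exp(-{\rm KL})\le\mathbb P(F)+\mathbb P'(F^c)\le\frac{24}{\Delta\sqrt T}.$$
Rearranging proves the theorem. ∎

## Appendix C: Proof of Theorem 3

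**Construction.** There are three agents $V,W_1,W_2$, and every arm ranks $V$ first. Arms $1,\dots,d$ have features $v_1,\dots,v_d$ and form the only group. There are three further arms $a_1,a_2,a_3$.

In environments $y=1,2,3$, the lists of $V$ are $(a_1,a_2,a_3)$, $(a_2,a_3,a_1)$ and $(a_3,a_2,a_1)$. Agent $W_b$ has a fixed list of the same three arms that begins with $a_{y+b}$, with indices taken modulo 3. In a clear round, the arms of each list have features $4v_1,3v_1,2v_1$. The agents $W_b$ see these features in every round.

Put $\varepsilon=\sqrt{\delta_0}$ and $k^*=\lfloor\log_{16}(1/(2\varepsilon))\rfloor$. The agents $W_b$ have parameter $\theta^\circ=(1,2/d^2,\dots,d/d^2)$. Agent $V$ has parameter $(1,u_2,\dots,u_d)$, where
$$u_j=j/d^2+\varepsilon\sum_{k\ge1}y_{jk}16^{-k}.$$
The digits $y_{jk}$ are independent and uniform on $\{1,2,3\}$ for $k\le k^*$, and equal to 1 for $k>k^*$.

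Each period of four rounds begins with a clear round of each environment. The fourth rounds run through the pairs $(j,k)$ with $2\le j\le d$ and $k\le k^*$, in lexicographic order, and are clear afterwards. These pairs are exhausted by time $T_0=4(d-1)k^*\le d\ln(1/\delta_0)$.

In round $(j,k)$, put $\lambda=\varepsilon16^{-k}$ and $\bar u=j/d^2+\varepsilon\sum_{l<k}y_{jl}16^{-l}$. Agent $V$ sees the feature
$$(2-2p\bar u-p^2\lambda)v_1+2p\,v_j$$
on arm $a_p$, for $p=1,2,3$. The mean of this arm is $2+\lambda(z^2-(z-p)^2)$, where
$$z=(u_j-\bar u)/\lambda\in y_{jk}+[1/15,\,1/5].$$
So $V$'s list is that of environment $y_{jk}$, which we make active. Its top arm leads by at least $3\lambda/5\ge\delta_0$. Every realization is thus a standard instance with $\delta\ge\delta_0$ and $\Delta_{\rm col}\ge1$.

**Regret.** Every agent's stable arm is its favorite, so no agent ever has negative regret. If $V$ does not propose to $a_{y_{jk}}$ in round $(j,k)$, then either $V$ or one of the $W_b$ loses at least 1.

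Consider the modified process in which $V$'s rewards are generated from $\theta^\circ$ and everything else is unchanged. Each mean moves by at most $6\varepsilon/5$. Over the first $T_0$ rounds, the divergence is at most $0.72\,T_0\delta_0\le0.002$. The total variation distance is therefore below $0.04$.

In the modified process, $y_{jk}$ is independent of the past, of the algorithm's randomness, and of $V$'s current features. Given these, $V$'s proposal depends only on the current flag, so it takes at most two values. It is therefore wrong with probability at least $1/3$.

In the true process it is wrong with probability at least $1/4$. The three regrets sum to at least $(d-1)k^*/4$ on average over the digits, and hence for some fixed choice of digits. ∎

## Appendix D: Proof of Theorem 4

### D.1 Quiet Windows

Call some of the agents *leaders* if the following hold:

- Every arm prefers them to all other agents.
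- In each environment, their favorite arms are distinct.
- A leader loses at least 1 whenever it is not matched to its favorite.

A round is *quiet* if all leaders get their favorites. A window of rounds is quiet if all its rounds are.

**Lemma 10.** *Draw an instance with at most $n$ leaders at random, and run a board-free algorithm. Suppose that each leader has regret at most $R$ on every realization. Then the expected number of non-quiet rounds is at most $nR$, and among any $\lceil20nR\rceil$ disjoint windows, one is quiet with probability at least $0.95$. Both conclusions persist, with the same window, if the other agents' parameters, features and rewards are changed while the law of the environment sequence is kept.*

*Proof.* Every non-quiet round costs some leader at least 1, and leaders never have negative regret. This gives the first bound, and the second follows by averaging over the windows. The other agents can never displace a leader. Without a board, they therefore have no effect on anything that the leaders observe. ∎

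### D.2 Proof of Part (a)

**Construction.** All three arms rank the agents as $H\succ V\succ W$. In clear rounds, an agent sees features $(y_1,1),(y_2,0),(y_3,0)$, where $(y_1,y_2,y_3)$ is given below.

| Environment | $H$ | $V$ | $W$ | Stable arms of $(H,V,W)$ |
|---|---|---|---|---|
| 1 | $(4,1,2)$ | $(1,2,3)$ | $(1,3,2)$ | $(1,3,2)$ |
| 2 | $(4,2,1)$ | $(3,2,1)$ | $(1,2,3)$ | $(1,2,3)$ |

Each period of three rounds has environments 1, 2 and then an independent uniform environment. If all rounds are clear and all parameters equal $(1,0)$, the instance is standard and $\Delta_{\min}=1$. Lemma 10, with leader $H$, gives a window of $w=\lfloor T/(63R)\rfloor$ periods that is quiet with probability at least $0.95$.

Now give $V$ the parameter $(1,\sigma\gamma)$, where $\gamma=1/(8\sqrt R)$ and $\sigma$ is a uniform sign. Make the third round of each period in the window *faint*, by showing $V$ the features
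$$(2,s_t),\quad(2,0),\quad(2,-s_t/\sqrt T).$$
Here $s_t=-\sigma$ in environment 1 and $s_t=\sigma$ in environment 2. All rankings are as in the table. Every realization is standard, with $\delta\ge\gamma$ and $\Delta_{\rm col}\ge1$.

**Regret.** The sum of the three regrets is nonnegative in every round. Indeed, only $V$ can gain, and only by getting arm 1. It then gains at most 2 while $H$ loses at least 2.

In a quiet round where $V$ does not propose to its stable arm, the sum is at least 1. Either $V$ is rejected by arm 1, or it takes $W$'s favorite.

Consider a simulation that follows the true process up to the window. Inside the window, $V$ is always rejected by arm 1 and accepted by arms 2 and 3. Couple the two processes so that they agree whenever the window is quiet.

We compare the laws, under $\sigma=1$ and $\sigma=-1$, of the history before the window together with $V$'s simulated observations inside it. The signs $s_t$ are independent and uniform under both laws. Only two kinds of rewards differ:

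- Rewards of $V$ from arm 1 before the window. There are at most $R$ of these in expectation, and each contributes $2\gamma^2$ to the divergence.
- Rewards of $V$ from arm 3 in faint rounds. Each contributes $2\gamma^2/T$.

The divergence is at most $2\gamma^2(R+1)\le1/16$, so the total variation distance is below $0.18$.

Given $s_t$, the stable arm of $V$ in a faint round is different for the two values of $\sigma$. The simulated $V$ therefore errs in each faint round with probability at least $0.41$. In the true process, it errs during a quiet window with probability at least $0.36$. The three regrets sum to at least $w/3$ on average, so one of them is at least $w/9$ on some realization. ∎

### D.3 Proof of Part (b)

**Construction.** Put $M=\lceil\sqrt T\rceil$ and $d=\lceil8\ln M\rceil+1$. There are unit vectors $z_1,\dots,z_M\in\mathbb R^{d-1}$ with pairwise inner products at most $1/2$. To obtain them, greedily pack the cube $\{\pm(d-1)^{-1/2}\}^{d-1}$ at Hamming distance $(d-1)/4$. By Hoeffding's inequality, each choice removes at most a fraction $\exp(-(d-1)/8)\le1/M$ of the cube.

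The $K=d+4$ arms are $1,\dots,d,c,a,a',b$. There are $d+2$ leaders and one further agent $V$, so $N=K-1$. Each of the arms $1,\dots,d,c$ is always the favorite of its own leader. The last leader's favorite is $a$ in environment 1 and $a'$ in environment 2.

We specify features through *nominal means*. Each leader's nominal means are a permutation of $1,\dots,K$, with different top-$N$ lists in the two environments. Those of $V$ are as follows.

| Arm | $1$ | $c$ | $j\in\{2,\dots,d\}$ | $a'$ | $b$ | $a$ |
|---|---|---|---|---|---|---|
| Nominal mean | $2$ | $1$ in environment 1, $3$ in environment 2 | $j+2$ | $d+3$ | $d+4$ | $d+5$ |

An arm with nominal mean $y$ has feature $yv_1+v_j$ if it is arm $j\in\{2,\dots,d\}$, and feature $yv_1$ otherwise. The inverse of the feature matrix of the group $\{1,\dots,d\}$ has squared Frobenius norm at most $K^3$. So we may take $\kappa=K^{-3}$ and $L=K+2$. The stable arm of $V$ is $b$ in environment 1 and $a$ in environment 2.

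Let each round independently have environment 2 with probability $1/M$. If all parameters equal $v_1$, then $\Delta_{\min}=1$. Lemma 10 gives a window of $w=\lfloor T/\lceil20NR\rceil\rfloor$ rounds that is quiet with probability at least $0.95$. For large $T$, we have $w\ge20M$.

Now draw $k^*$ uniformly from $[M]$ and give $V$ the parameter $(1,\varepsilon z_{k^*})$, where $\varepsilon=1/(10\sqrt{NR})$. For each round $t$ of the window, draw an independent uniform index $k_t\in[M]$. Make environment 2 active exactly when $k_t=k^*$, and show $V$ the feature $(2-3\varepsilon/4,\,z_{k_t})$ on arm $c$.

The mean of arm $c$ is then $2+\varepsilon/4$ in environment 2 and at most $2-\varepsilon/4$ in environment 1. The rankings and the law of the environment sequence are unchanged, and $\Delta_{\min}\ge\varepsilon/4$.

**Regret.** The sum of all regrets is nonnegative in every round. Only $V$ can gain, by getting $a$ in environment 1. It then gains 1 while a leader loses at least 1.

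Call any proposal of $V$ to an arm other than $b$ a *probe*. In a quiet round, $V$ loses at least 1 if it probes in environment 1 or fails to probe in environment 2.

Consider the modified process in which $V$'s rewards are generated from the parameter $v_1$. This changes a mean by at most $\varepsilon$, and only on arms that $V$ can obtain in non-quiet rounds alone. The divergence from the true process is at most $NR\varepsilon^2/2=1/200$. The total variation distance is therefore at most $0.05$.

Couple the modified process with a reference run that agrees with it before the window. Inside the window, the reference run shows $V$ the same features, but always gives it the feedback of a quiet round of environment 1. The reference run is independent of $k^*$. Put $q=\lfloor M/10\rfloor$ and consider three events:

1. The window is quiet. This has probability at least $0.95$.
2. None of the first $q$ probes of the reference run inside the window has $k_t=k^*$. This has probability at least $0.9$.
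3. At least $w/(2M)$ rounds of the window have $k_t=k^*$. By Chebyshev's inequality, this has probability at least $1-4M/w\ge0.8$.

Arm $b$ gives the same feedback in both environments. So when all three events occur, the two runs agree until the $q$-th probe or the end of the window. Agent $V$ then either makes $q$ probes in environment 1, or fails to probe in every round of environment 2 in the window. In both cases it loses at least
$$q'=\min\big(q,\,w/(2M)\big)=\Omega\big(\sqrt T/(NR)\big).$$

Thus the window is quiet and $V$ loses at least $q'$ in it with probability at least $0.65$ in the modified process, and at least $0.6$ in the true one. The $N$ regrets sum to at least $q'/2$ on average. On some realization, one of them is at least $q'/(2N)$. ∎
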